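# A Short Proof of the Tree-SVD Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-SVD computes a rank-$d$ factorization of a wide matrix by compressing column blocks and merging the results along a tree with $q$ levels. Suppose that the first-level SVDs are $(1+\epsilon)$-approximate and all later SVDs are exact. Du, Zhang, Wang, and Huang show that the Frobenius error, up to a rotation on the right, is then at most $(2+\epsilon)(1+\sqrt2)^{q-1}-1$ times the optimum. Their proof passes an error estimate up the tree and applies a singular value perturbation inequality at every merge.

We give a shorter proof under the same assumptions. If the truncated columns are set aside instead of deleted, all merges together form one orthogonal transformation. A single fixed projection then bounds what each level sets aside. The proof needs no perturbation inequality and no recurrence for the error, and it replaces $(1+\sqrt2)^{q-1}$ by $1+\sqrt{q-1}$. An example with $d=1$ shows that the order $\sqrt q$ cannot be improved in general.

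## 1 INTRODUCTION

Given a graph with $n$ nodes and a subset $S$ of them, one can embed the nodes of $S$ by factorizing an $|S|\times n$ proximity matrix $M$. Tree-SVD [1] does this in a way that suits changing graphs. It splits $M$ into column blocks, compresses each block by a randomized SVD, and then repeatedly concatenates and truncates the results. When one block changes, only that block and its ancestors need to be recomputed.

The main theorem on Tree-SVD, Theorem 3.1 of [1], compares the output with the best rank-$d$ approximation of $M$. Its proof follows Iwen and Ong [7]. It views the input of each merge as a perturbed copy of a block of $M$ and estimates how much the next truncation enlarges the perturbation. This requires a reference block, a rotation, and an error matrix at every node, and it loses a factor $1+\sqrt2$ per level.

Our starting point is that a merge only rotates columns and drops some of them. Later merges never touch the dropped columns. We can therefore place all dropped columns side by side in one matrix and bound each level's share directly, without using any estimate for the other merges. Our contributions are as follows.

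- We prove the main theorem of [1] from one matrix identity and two one-line estimates. The only outside result used is the optimality of the truncated SVD.
- The same proof gives the smaller factor in Table 1. For fixed $\epsilon$, its growth in $q$ is optimal in the worst case.
- The identity also gives a depth-independent bound for lazy updates, provided that every first-level block is approximated within a fixed multiple of its norm.

**Table 1: Error factors with a $(1+\epsilon)$-approximate first level and exact merges.**

| Analysis | $q$ levels | $q=3$, as used in [1] |
|---|---|---|
| Du et al. [1] | $(2+\epsilon)(1+\sqrt2)^{q-1}-1$ | $\approx 10.66+5.83\epsilon$ |
| This paper | $(2+\epsilon)(1+\sqrt{q-1})-1$ | $\approx 3.83+2.41\epsilon$ |

## 2 PRELIMINARIES

### 2.1 Background

**Notation.** All matrices are real, and $\|\cdot\|$ is the Frobenius norm. Thus $\|[X_1|X_2]\|^2=\|X_1\|^2+\|X_2\|^2$. Blocks may be empty. We write $(X)_d$ for a rank-$d$ truncated SVD of $X$ and set $\tau(X)=\|X-(X)_d\|$. The Eckart–Young theorem [2] states that
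$$\tau(X)\le\|X-Z\|\quad\text{whenever }\operatorname{rank}Z\le d.$$

We write $X\sim X'$ if $X'=XW$ for a square orthogonal matrix $W$. This equivalence relation includes column permutations. It can be applied block by block, using a block-diagonal $W$. If $X\sim X'$, then $\|PX\|=\|PX'\|$ for every matrix $P$ of compatible size.

**Tree-SVD.** The input is $M=[M_1|\cdots|M_b]\in\mathbb R^{|S|\times n}$. Algorithm 3 of [1] proceeds as follows.

1. At level $1$, a randomized SVD approximates each $M_j$ by $A_j=U_j\Sigma_jV_j^\top$, where $V_j$ has at most $d$ columns and they are orthonormal. The leaf outputs $Y_{1,j}=U_j\Sigma_j$.
2. At level $l=2,\dots,q$, the outputs of level $l-1$ are split into consecutive groups. The $j$-th group is concatenated into a matrix $B_{l,j}$, and the node computes $(B_{l,j})_d=U_{l,j}\Sigma_{l,j}V_{l,j}^\top$ exactly. It outputs $Y_{l,j}=U_{l,j}\Sigma_{l,j}$, which has at most $d$ columns.
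3. Level $q$ has a single node, whose output we denote by $Y=U\Sigma$.

In [1], each group has $k$ members. Our upper bounds allow any group sizes and block widths. As in [1], the first level is called *$(1+\epsilon)$-approximate*, for $\epsilon\ge0$, if
$$\|A_j-M_j\|\le(1+\epsilon)\,\tau(M_j)\qquad(1\le j\le b).\tag{1}$$
Our analysis is deterministic and applies to every run in which (1) holds.

**The recovered matrix.** The theorem in [1] describes the recovered matrix in two ways. The first is the root output padded with zeros to $n$ columns, $[Y|0]$, written there as $\overline{(B_{q,1})_d}$. The second is
$$\tilde M=U\Sigma\tilde V,\qquad \tilde V=\Sigma^{-1}U^\top M.$$
We use the pseudoinverse if $\Sigma$ is singular. In all cases $\tilde M=\Pi M$, where $\Pi$ is the orthogonal projection onto the column space of $Y$.

The statement in [1] identifies these two matrices, but they can differ even up to rotation. For example, take $d=1$, $q=2$, exact SVDs, and $M=[\operatorname{diag}(3,0)\,|\operatorname{diag}(1,2)]$. Then $\|Y\|=3$ and $\|\tilde M\|=\sqrt{10}$. We therefore prove the guarantee for both.

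### 2.2 Main Competitors

**Perturbation analysis.** With exact SVDs at all $q$ levels, Iwen and Ong [7, Theorem 3] obtain the factor $(1+\sqrt2)^q-1$. They maintain a three-part induction hypothesis at each node, control the singular values of the perturbed block by Weyl's inequality, and solve the resulting recurrence. Du et al. [1] run this induction from the base case (1). For two exact levels, Lemma 2 of [7] obtains the factor $3$ by triangle inequalities. Iterating that argument avoids Weyl's inequality, but it still leaves a recurrence that doubles the error at each level. We take from [7] the idea of working up to right rotations. Our first-level estimate (4) is essentially the one in their Lemma 2.

**HAPOD.** The closest analysis in spirit is that of Himpe, Leibner, and Rave [6]. For exact local SVDs on an arbitrary tree, they bound the squared error by the sum of the squared local tolerances (Theorem 3.3 and Remark 3.8). They bound the retained ranks in a separate result (Theorem 3.4). The principle that squared truncation errors add along the tree is thus already in their work. Their proofs are set up with six recursively defined families of maps (Definition 3.9), whereas we use the single identity (2). Their theorems also take each local approximation to be an orthogonal projection of its input, which assumption (1) does not provide.

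## 3 OUR SOLUTION: KEEPING THE DROPPED COLUMNS

Multiplying $B_{l,j}$ by its full square matrix of right singular vectors gives
$$B_{l,j}\sim[Y_{l,j}\,|\,D_{l,j}],\qquad \|D_{l,j}\|=\tau(B_{l,j}).$$
Here $D_{l,j}$ holds the scaled left singular vectors that the truncation drops, along with any zero columns. The algorithm discards $D_{l,j}$, and our analysis keeps it. This section states the results, and Section 4 proves them.

### 3.1 The Guarantee on Static Graphs

**Theorem 3.1.** *Run Tree-SVD on $M$ with $q\ge2$ levels, a first level satisfying (1), and exact truncated SVDs at all later levels. Let*
$$C=(2+\epsilon)\big(1+\sqrt{q-1}\big)-1.$$
*Then there is an orthogonal matrix $W\in\mathbb R^{n\times n}$ such that*
$$[Y|0]=MW+\Psi,\qquad \|\Psi\|\le C\,\|M-(M)_d\|.$$
*Moreover, $\|\tilde M-M\|\le C\,\|M-(M)_d\|$.*

Since $1+\sqrt{q-1}\le q\le2^{q-1}<(1+\sqrt2)^{q-1}$, this implies Theorem 3.1 of [1] for either description of the recovered matrix. For $\tilde M$, the rotation can be taken to be the identity.

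We have $C\le(3+2\epsilon)\sqrt q$. The next result shows that growth of this order is necessary.

**Theorem 3.2.** *Let $q\ge2$, $k\ge2$, and $c<\sqrt q$. There is a matrix $M$ on which Tree-SVD, with $d=1$, $q$ levels, groups of size $k$, and exact SVDs throughout, gives*
$$\|\tilde M-M\|>c\,\tau(M)\qquad\text{and}\qquad\|[Y|0]-MW\|>c\,\tau(M)$$
*for every orthogonal $W$.*

### 3.2 The Guarantee on Dynamic Graphs

The lazy update of [1] may keep an approximation $A_j$ from an earlier snapshot. Whenever it replaces one, it recomputes all ancestors of that leaf. Its output is therefore that of Tree-SVD on the current matrix $M$, except that the $A_j$ need not satisfy (1).

**Theorem 3.3.** *Suppose that $\|A_j-M_j\|\le\rho\|M_j\|$ for all $j$ and that all later levels use exact truncated SVDs. Then $[Y|0]=MW+\Psi$ for an orthogonal $W$, with $\|\Psi\|\le\sqrt{1+\rho^2}\,\|M\|$.*

By the triangle inequality, a block that passes the caching test of [1] with threshold $\delta$ satisfies the hypothesis with $\rho=\sqrt2\delta$. A recomputed block obeying (1) satisfies it with $\rho=1+\epsilon$. When both kinds occur, the proof of Theorem 3.4 in [1] sets $\sqrt2\delta=1+\epsilon$. The factor in that theorem is $(1+\rho)(1+\sqrt2)^{q-1}-1$, which exceeds $\sqrt{1+\rho^2}$ for all $q\ge2$. Both dynamic bounds are weak, since the zero matrix already has error $\|M\|$.

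## 4 THEORETICAL ANALYSIS

**Proof of Theorem 3.1.** Let $A=[A_1|\cdots|A_b]$. Let $Y_l$ and $D_l$ be the concatenations over $j$ of the $Y_{l,j}$ and the $D_{l,j}$, respectively. Thus $Y_q=Y$ and $Y_{l-1}=[B_{l,1}|B_{l,2}|\cdots]$.

*One rotation.* Completing each $V_j$ to a square orthogonal matrix shows that $A\sim[Y_1|0]$. The relations $B_{l,j}\sim[Y_{l,j}|D_{l,j}]$ show that $Y_{l-1}\sim[Y_l|D_l]$. Substituting these in turn gives
$$A\sim[\,Y_l\,|\,D_l\,|\cdots|\,D_2\,|\,0\,]\qquad(1\le l\le q).\tag{2}$$

*One projection.* Let $P$ be the orthogonal projection whose kernel is the column space of $(M)_d$, so that $\|PM\|=\tau(M)$. For every $X$ with $|S|$ rows, $X-PX$ has rank at most $d$. By Eckart–Young,
$$\tau(X)\le\|PX\|.\tag{3}$$
Applying (3) to the input of every node, we obtain
$$\|A-M\|^2\le(1+\epsilon)^2\sum_j\|PM_j\|^2=(1+\epsilon)^2\,\tau(M)^2,\tag{4}$$
$$\|D_l\|^2\le\sum_j\|PB_{l,j}\|^2=\|PY_{l-1}\|^2\le\|PA\|^2\qquad(2\le l\le q).\tag{5}$$
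Here (4) uses (1), and the last step of (5) uses (2) at level $l-1$. By (4), we also have $\|PA\|\le\|PM\|+\|A-M\|\le(2+\epsilon)\tau(M)$.

*The error.* By (2), there is an orthogonal $W$ with $AW=[Y|D_q|\cdots|D_2|0]$. Then $\Psi=[Y|0]-MW$ satisfies
$$\|\Psi\|\le\big\|[D_q|\cdots|D_2]\big\|+\|(A-M)W\|\le\Big((2+\epsilon)\sqrt{q-1}+1+\epsilon\Big)\tau(M)=C\,\tau(M).$$
Finally, $(I-\Pi)Y=0$ gives
$$\|M-\tilde M\|=\|(I-\Pi)MW\|=\|(I-\Pi)\Psi\|\le\|\Psi\|.\qquad\blacksquare$$

**Proof of Theorem 3.2.** Choose $a$ with $1<a<\sqrt q$ and $ca<\sqrt q$. Use $b=k^{q-1}$ blocks of size $2\times2$. Set
$$M_1=\operatorname{diag}(a,1),\qquad M_{k^{l-2}+1}=\operatorname{diag}(0,1)\quad(2\le l\le q),$$
and let all other blocks be zero. The two rows of $M$ are orthogonal and have norms $a$ and $\sqrt q$. Hence $\tau(M)=a$.

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The first leaf outputs $\pm ae_1$. Now consider the first node of a level $l\ge2$. By induction, its first child outputs $\pm ae_1$. Its second child has exactly one nonzero block below it, namely $M_{k^{l-2}+1}$, and so outputs $\pm e_2$. Any other children output zero. Since $a>1$, this node also outputs $\pm ae_1$.

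Thus $Y=\pm ae_1$, and both $[Y|0]$ and $\tilde M$ have a zero second row. The second row of $MW$ has norm $\sqrt q$ for every orthogonal $W$, including $W=I$. Both errors are therefore at least $\sqrt q>c\,\tau(M)$. $\blacksquare$

**Proof of Theorem 3.3.** The derivation of (2) did not use (1). Hence there is an orthogonal $W=[W_1|W_2]$ with $AW_1=Y$, and
$$\Psi=[Y|0]-MW=[\,(A-M)W_1\,|\,-MW_2\,].$$
It follows that $\|\Psi\|^2\le\|A-M\|^2+\|M\|^2\le(\rho^2+1)\|M\|^2$. $\blacksquare$

## 5 OTHER RELATED WORK

**Recursive truncation.** Hackbusch [5] studies the error of recursive low-rank truncation of block-structured matrices relative to the best approximation. We have not compared his estimates with ours in detail. Square-root factors that come from adding squared errors are standard for the hierarchical tensor SVD [4] and the tensor-train SVD [8]. Zhang [9] proves a square-root bound, with a matching example, for incremental SVD with a fixed tolerance. In view of these works and [6], we claim no priority for square-root growth when all truncations are exact. Our contribution is the short argument, which covers every first level allowed by (1).

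**Matrix sketching.** Measuring every compression step against one optimal subspace of the whole input is familiar from the analysis of Frequent Directions [3]. The projection $P$ plays that role in our proof.

## 6 CONCLUSION

Once the dropped columns are kept, the merges of Tree-SVD amount to one rotation, and one projection bounds the loss at every level. For a $(1+\epsilon)$-approximate first level and exact merges, this proves the guarantee of Du et al. with $1+\sqrt{q-1}$ in place of $(1+\sqrt2)^{q-1}$.

## REFERENCES

[1] Xinyu Du, Xingyi Zhang, Sibo Wang, and Zengfeng Huang. 2023. Efficient Tree-SVD for Subset Node Embedding over Large Dynamic Graphs. *Proc. ACM Manag. Data* 1, 1, Article 96. Theorem and algorithm numbers refer to the technical report version.

[2] Carl Eckart and Gale Young. 1936. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 3, 211–218.

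[3] Mina Ghashami, Edo Liberty, Jeff M. Phillips, and David P. Woodruff. 2016. Frequent Directions: Simple and Deterministic Matrix Sketching. *SIAM J. Comput.* 45, 5, 1762–1792.

[4] Lars Grasedyck. 2010. Hierarchical Singular Value Decomposition of Tensors. *SIAM J. Matrix Anal. Appl.* 31, 4, 2029–2054.

[5] Wolfgang Hackbusch. 2016. New estimates for the recursive low-rank truncation of block-structured matrices. *Numer. Math.* 132. doi:10.1007/s00211-015-0716-7.

[6] Christian Himpe, Tobias Leibner, and Stephan Rave. 2018. Hierarchical Approximate Proper Orthogonal Decomposition. *SIAM J. Sci. Comput.* 40, 5, A3267–A3292. Numbering refers to arXiv:1607.05210.

[7] Mark A. Iwen and Benjamin W. Ong. 2016. A Distributed and Incremental SVD Algorithm for Agglomerative Data Analysis on Large Networks. *SIAM J. Matrix Anal. Appl.* 37, 4, 1699–1718. Numbering refers to arXiv:1601.07010.

[8] Ivan V. Oseledets. 2011. Tensor-Train Decomposition. *SIAM J. Sci. Comput.* 33, 5, 2295–2317.

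[9] Yangwen Zhang. 2026. An Improved Incremental Singular Value Decomposition and New Error Bounds. arXiv:2204.05398, version of May 2026.
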